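# Superlinear Three Operator Splitting with Diagonal Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

For the minimization of a sum $f+g+h$ of convex functions with $f$ smooth, we ask whether the choice of metric alone can make Davis–Yin splitting converge superlinearly. We show that it can when $g$ and $h$ are polyhedral, and that scalar multiples of one generic diagonal matrix suffice. The mechanism is a closed-form secant rule for the step size. On the active faces, this rule turns Douglas–Rachford splitting into a finitely terminating relative of the conjugate residual method, and all its step sizes are positive. A safeguarded version converges on every convex problem with a saddle point. For polyhedral $g$ and $h$, it converges with R-order greater than one under strict complementarity and a second-order condition on $f$ that all convex quadratics satisfy. Examples show that the conclusion can fail for multiples of the identity, for bounded changes between consecutive diagonal metrics, for diagonal metrics fixed in advance, and for curved $g$ and $h$.

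## 1 Introduction

Our subject is the convex program

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x)+g(x)+h(x), \tag{1}$$

in which $f$ is accessed through its gradient, and $g$ and $h$ through their proximal maps. Suh and Isaac (2026) study the splitting of Davis and Yin (2017) with a positive definite metric $M_k$ that may change at every iteration:

$$
\begin{aligned}
x_{k+1}&=\operatorname{prox}_{M_k,g}\big(z_k-M_k^{-1}(u_k+\nabla f(z_k))\big),\\
z_{k+1}&=\operatorname{prox}_{M_k,h}\big(x_{k+1}+M_k^{-1}u_k\big),\\
u_{k+1}&=u_k+M_k(x_{k+1}-z_{k+1}).
\end{aligned}\tag{2}
$$

Here $\operatorname{prox}_{M,g}(y)$ minimizes $g+\frac12\|\cdot-y\|_M^2$. For $f=0$, this is Douglas–Rachford splitting in its ADMM form. They select diagonal metrics by a secant rule and prove sublinear and linear rates.

In smooth optimization, the main reward for varying the metric is superlinear convergence. There are two reasons to doubt that (2) can earn this reward with cheap metrics. First, on nondegenerate polyhedral problems, the local rate of Douglas–Rachford splitting is the cosine of an angle between the active faces, and it is the same for every constant step size (Liang et al., 2017). Second, a diagonal metric can in general neither make those faces orthogonal nor approximate the Hessian of $f$.

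We obtain superlinear convergence nevertheless, using metrics

$$M_k=D/\gamma_k$$

with one fixed diagonal matrix $D$. The step sizes $\gamma_k$ are computed from the primal and dual residuals

$$p_{k+1}=x_{k+1}-z_{k+1},\qquad q_{k+1}=(z_k-z_{k+1})/\gamma_k .$$

The basic rule is the following.

> **Algorithm 1: Secant sweep of length $2j$**
>
> **Input:** the result $(z_0,u_0,p_0,q_0)$ of a step of (2), and a first step size $\gamma_0>0$. In a *primal* sweep, $r_k$ denotes $p_k$. In a *dual* sweep, it denotes $q_k$.
>
> 1. Take a step of (2) with size $\gamma_0$.
> 2. For $k=1,\dots,2j-1$, compute
> $$\beta_k=\frac{\langle r_k,\ r_0-r_1\rangle_D}{\langle r_{k-1}-r_k,\ r_0-r_1\rangle_D}, \tag{3}$$
> and take a step of (2) with size $\gamma_k=\beta_k\gamma_{k-1}$ (primal) or $\gamma_k=\gamma_{k-1}/\beta_k$ (dual).

### 1.1 Our contribution

In Section 3 we analyze Algorithm 1 on the active faces, with $f$ affine. Under a monotonicity condition on its first two residuals, a sweep produces positive step sizes and annihilates its residual in at most $n$ steps (Theorem 3.3). If the principal angles between the faces are distinct, three steps can arrange this condition from any starting point. Iteration (2) then visits an exact primal solution and an exact dual solution within $2n+2$ steps (Corollary 3.4).

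In Section 4 we prove that almost every diagonal metric makes the angles distinct (Theorem 4.1). We then combine sweeps with a safeguard and with long steps that remove the error tangent to both faces. Our main result, Theorem 4.5, gives global convergence and, for nondegenerate problems with polyhedral $g$ and $h$, the rate

$$\|x_k-x^\star\|+\|z_k-x^\star\|+\|u_k-u^\star\|\le C\exp(-\vartheta^k),\qquad\vartheta>1 .$$

Every iterate is obtained from its predecessor by (2). No extrapolation, averaging, or Newton correction is used. The problem class contains linear programs, convex quadratic programs, and the tomography and portfolio models of Suh and Isaac. Solutions need not be unique.

Section 5 gives four obstructions. In particular, multiples of the identity can be unable to improve on the constant-step rate at all, on problems where diagonal metrics give superlinear convergence.

### 1.2 Related work

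Growing step sizes can make the proximal point method superlinear (Rockafellar, 1976). Douglas–Rachford splitting is a proximal point method (Eckstein and Bertsekas, 1992), but its step size is not the proximal parameter, so that argument does not transfer. Its constant-step rate is known for subspaces (Bauschke et al., 2014) and, locally, for polyhedral functions (Liang et al., 2017). Our local linearization is of the kind used in the latter work.

Adaptive rules for splitting methods include residual balancing (He et al., 2000), spectral and secant rules (Xu et al., 2017; Jiang and Lu, 2026), the rule of Lorenz and Tran-Dinh (2019), and online scaling (Zhang et al., 2026). Quasi-Newton and Krylov accelerations replace the splitting update by another one (Themelis and Patrinos, 2019; Zhang and White, 2018).

Closest in aim is per-constraint penalty adaptation for quadratic programs (Verheijen et al., 2025; Zaupa and Johansson, 2026; see also arXiv:2612.18827), for which superlinear behavior has been reported. There one term is separable, so a diagonal metric can weight active and inactive constraints differently. We assume no separability, and the shape of our metric never changes.

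We use several classical ideas. Finite termination through spectral parameters is familiar from alternating direction methods for commuting positive definite matrices (Peaceman and Rachford, 1955). Changing step sizes also underlie the accelerated method of Chambolle and Pock (2011). Formula (3) resembles the quotient of Barzilai and Borwein (1988), with a fixed test vector as in product-type Lanczos methods (Sonneveld, 1989). Our positivity proof uses the continued fractions of Stieltjes (1894). The long steps in Section 4 follow the idea of Fletcher's (2012) Ritz-value steps.

## 2 Background, notation, and assumptions

We write $P_X$ for the orthogonal projection onto a subspace $X$, and $X\ominus X'=X\cap X'^\perp$. The letter $C$ denotes constants that depend only on the problem, on $D$, and on the saddle point under consideration. In final rate statements, it may also depend on the starting point.

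**Standing assumptions.** The functions $f,g,h$ are closed, proper, and convex, and $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$. There is a *saddle point*, that is, a pair $\omega^\star=(x^\star,u^\star)$ with

$$u^\star\in\partial h(x^\star),\qquad -u^\star-\nabla f(x^\star)\in\partial g(x^\star).$$

A *state* is a pair $\omega=(z,u)$ with $u\in\partial h(z)$. Each step of (2) produces a state, and we start from one.

**Normalization.** We take $D$ positive definite and diagonal, with $D\succeq LI$. Except where the choice of $D$ is discussed, we use the variables $D^{1/2}x$ and $D^{-1/2}u$. Thus $D=I$ and $\nabla f$ is $1$-Lipschitz.

A step of size $1$ acts on $\zeta=z+u$ as the Davis–Yin operator $\mathcal T$. This operator is averaged, and its fixed points are the sums $x^\star+u^\star$ over saddle points (Davis and Yin, 2017). We measure progress by

$$R(\omega)=\|\mathcal T\zeta-\zeta\|=\|x^+-z\|,$$

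where $x^+$ comes from a step of size $1$.

**Regularity assumptions.** Given a saddle point, let $U^\perp$ and $V^\perp$ be the subspaces parallel to the affine hulls of $\partial g(x^\star)$ and $\partial h(x^\star)$. Put $W=U\cap V$ and $Z=U^\perp\cap V^\perp$. The local results assume the following.

- **(A1)** The functions $g$ and $h$ are polyhedral.
- **(A2)** Strict complementarity holds: $u^\star\in\operatorname{ri}\partial h(x^\star)$ and $-u^\star-\nabla f(x^\star)\in\operatorname{ri}\partial g(x^\star)$.
- **(A3)** Near $x^\star$, $f$ has a Lipschitz Hessian, and $\nabla^2f(x)$ vanishes on $W_0:=W\cap\ker\nabla^2f(x^\star)$.

The last requirement holds if $\nabla^2f(x^\star)$ is positive definite on $W$. It also holds whenever the Hessian has constant kernel, as it does for affine, quadratic, and logistic losses.

**Two subspaces.** The space $\mathbb R^n$ is the orthogonal sum of $W$, $Z$, $U\cap V^\perp$, $U^\perp\cap V$, and $m\le n/2$ planes (see Halmos, 1969). The $i$th plane has an orthonormal basis $e_i\in V$, $e_i'\in V^\perp$. On it, $P_U$ projects onto $c_ie_i+s_ie_i'$, where $c_i=\cos\theta_i$, $s_i=\sin\theta_i$, and $0<\theta_i<\pi/2$.

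We call the $\theta_i$ *the angles* between $U$ and $V$, and denote the smallest by $\theta_F$. We set $t_i=c_i^2$ and $T=\operatorname{diag}(t_i)$, with the $t_i$ in nondecreasing order.

**Semialgebraic facts.** We use four standard facts (Bochnak et al., 1998; van den Dries, 1998).

1. First-order formulas over the real field define semialgebraic sets.
2. A semialgebraic set of positive measure contains a ball.
3. A semialgebraic family of nonempty sets, parametrized by a ball, has a selection that is $C^1$ on a smaller ball.
4. If $G$ is semialgebraic and $G(\sigma)\to0$ as $\sigma\downarrow0$, then $G(\sigma)<\sigma^\alpha$ for some $\alpha>0$ and all small $\sigma$.

## 3 Convergence of a sweep

**Behavior near a saddle point.** Put $\phi(e)=\nabla f(x^\star+e)-\nabla f(x^\star)$. Each point of $\omega^\star+V\times V^\perp$ can be written uniquely as

$$\omega=\omega^\star+\omega^\sharp+\hat\omega,\qquad\omega^\sharp\in W_0\times Z,\quad\hat\omega=(\hat z,\hat u)\in(V\ominus W_0)\times(V^\perp\ominus Z).$$

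**Lemma 3.1.** *Let (A1)–(A3) hold. Every state near $\omega^\star$ lies in $\omega^\star+V\times V^\perp$. There is $\epsilon_0>0$ such that, if*

$$\|\omega^\sharp\|+(\gamma+\gamma^{-1})\|\hat\omega\|\le\epsilon_0, \tag{4}$$

*then a step of size $\gamma$ leaves $\omega^\sharp$ unchanged and acts on $\hat\omega$ by*

$$\hat x=P_U\big(\hat z-\gamma(\hat u+\phi(\hat z))\big),\qquad\hat z^+=P_V\hat x,\qquad\hat u^+=\hat u+\gamma^{-1}P_{V^\perp}\hat x. \tag{5}$$

*If (4) holds with $\gamma=1$, then $C^{-1}\|\hat\omega\|\le R(\omega)\le C\|\hat\omega\|$.*

*Proof.* See Appendix A.1. ∎

We separate the motion along $W$ from the rest. Let $U'=U\ominus W$, $Y=V\ominus W$, and $Y'=V^\perp\ominus Z$. Since $P_U$ maps $Y'$ bijectively onto $U'$, there is a linear map $\Lambda:\mathbb R^n\to Y'$ with $P_U\Lambda=-P_{U'}$. Fix a reference vector $\bar\phi$ and set

$$w=P_W\hat z,\quad y=P_Y\hat z,\quad v=\hat u-\Lambda\bar\phi,\quad o=P_W\bar\phi,\quad\nu=\phi(\hat z)-\bar\phi .$$

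Then (5) becomes $w^+=w-\gamma P_W\phi(\hat z)$, together with

$$
\begin{gathered}
\xi=P_{U'}\big(y-\gamma(v+\nu)\big),\qquad y^+=P_V\xi,\qquad p^+=P_{V^\perp}\xi,\\
v^+=v+p^+/\gamma,\qquad q^+=(y-y^+)/\gamma+o+P_W\nu .
\end{gathered}\tag{6}
$$

We regard (6) as a system on $Y\times Y'$ with *offset* $o$ and *noise* $\nu$. It is linear. It is also unchanged when $y,\xi,p$, and $\gamma$ are divided by a common positive number. The *exact model* is (6) with $o=\nu=0$. It is the true local iteration when $f$ is affine.

**Step-size ratios act as momentum.** One step of the exact model annihilates the components of $(y,v)$ in $U^\perp\cap V$ and $U\cap V^\perp$. The residuals of all later steps therefore lie in the $m$ planes. We identify such vectors with their coordinates in $\mathbb R^m$. In each plane, dropping the index,

$$
\begin{pmatrix}y^+\\v^+\end{pmatrix}=\begin{pmatrix}c^2&-cs\gamma\\cs/\gamma&c^2\end{pmatrix}\begin{pmatrix}y\\v\end{pmatrix},\qquad p^+=\frac sc\,y^+,\qquad q^+=\frac sc\,v^+. \tag{7}
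$$

**Proposition 3.2.** *In the exact model, the residuals of a primal or dual sweep that is preceded by at least two steps satisfy*

$$r_{k+1}=T\big(r_k+\beta_k(r_k-r_{k-1})\big),\qquad k\ge1. \tag{8}$$

*Proof.* In each plane, $y_{k-1}-y_k=\gamma_{k-1}(s/c)v_k$ and $v_k-v_{k-1}=(s/c)y_k/\gamma_{k-1}$. Substitution in (7) gives

$$y_{k+1}=c^2\Big(y_k+\frac{\gamma_k}{\gamma_{k-1}}(y_k-y_{k-1})\Big),\qquad v_{k+1}=c^2\Big(v_k+\frac{\gamma_{k-1}}{\gamma_k}(v_k-v_{k-1})\Big).$$

Multiply by $s/c$. ∎

**Finite termination.** Recurrence (8) has only one parameter per step, and that parameter must be positive for the proximal maps to be defined. The next theorem shows that this is enough. Superscripts denote coordinates.

**Theorem 3.3.** *Let $r_k$ be generated by (3) and (8), with the Euclidean inner product.*

*(a) Let $T=\operatorname{diag}(t_1,\dots,t_j)$ with $0<t_1<\dots<t_j<1$. Suppose that $r_0^i\ne0$ for all $i$, and that the ratios $\rho_i=r_1^i/r_0^i$ satisfy $0<\rho_1<\dots<\rho_j<1$. Then the numerators and denominators of $\beta_1,\dots,\beta_{2j-1}$ are positive, and $r_{2j}=0$.*

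*(b) Let $r_1=Tr_0\neq0$, with repeated angles allowed. Let $j$ be the number of distinct $t_i$ on the support of $r_0$. Then the conclusion of (a) holds. Moreover, for $l\le j$,*

$$r_{2l}=T^l\pi_l(T)r_0,\qquad\|r_{2l}\|\le2(1-\sin\theta_F)^{2l}\|r_0\|,$$

*where $\pi_l$ minimizes $\|\pi(T)r_0\|$ over polynomials of degree at most $l$ with $\pi(1)=1$.*

*Proof.* See Appendix A.2. ∎

The vector $\pi_l(T)r_0$ is the $l$th residual of the conjugate residual method for the matrix $I-T$. By (7), part (b) applies to a primal sweep when $v_0=0$, and to a dual sweep when $y_0=0$. For small angles, its rate $1-\sin\theta_F$ is much better than the constant-step rate $\cos\theta_F$.

**Corollary 3.4.** *Suppose the angles are distinct. There is an integer $b_0$, depending only on $U$ and $V$, with the following property. For every initial point of the exact model, there are $a\in\{1,\dots,n\}$ and $j\in\{0,\dots,m\}$ such that this schedule is well defined:*

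1. *two steps, of sizes $1$ and $a$;*
2. *a primal sweep of length $2j$ with first step size $1/b_0$;*
3. *a dual sweep of length $2j$ with any first step size.*

*All numerators and denominators in (3) are positive. The primal sweep ends with $y=0$, and the dual sweep ends with $v=0$. If $j=0$, then $(y,v)=0$ after the first step.*

*Proof.* Call a plane active if its component is nonzero after the first step, and let $j$ be the number of active planes. The matrix in (7) is invertible, so the set of active planes never changes.

For $a\ne a'$, the forms $c_iy-as_iv$ and $c_iy-a's_iv$ are linearly independent. Hence there is $\kappa>0$ such that, in each active plane, $|c_iy-as_iv|<\kappa\|(y,v)\|$ holds for at most one $a\in\{1,\dots,n\}$. Since $m<n$, some $a$ avoids all these exceptions. After the step of size $a$, we then have $y^i\neq0$ and $|v^i|\le C|y^i|$ in every active plane.

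A step of size $1/b_0$ now gives $\rho_i=t_i-c_is_iv^i/(b_0y^i)$. For $b_0$ large, these ratios increase with $i$ and lie in $(0,1)$. Theorem 3.3(a) gives $p=0$, and hence $y=0$, at the end of the primal sweep. Theorem 3.3(b) then applies to the dual sweep. ∎

## 4 Metric selection

### 4.1 Diagonal metrics separate the angles

Structured problems can have repeated angles, and Section 5 shows that these are a real obstruction. An arbitrarily small random diagonal rescaling removes them.

**Theorem 4.1.** *Let $U,V$ be subspaces of $\mathbb R^n$. For almost every positive diagonal $D$, the angles between $U$ and $V$ in the inner product $\langle\cdot,\cdot\rangle_D$ are distinct.*

*Proof.* See Appendix A.3. ∎

### 4.2 A safeguarded rule

Three difficulties remain. The parameters in Corollary 3.4 are unknown, the faces may not yet have been identified, and $f$ has curvature. We handle the first by a finite search, and the second by discarding unsuccessful steps, as in a line search. For the third, we run the sweeps at step sizes so small that $\nabla f$ is nearly constant. Between sweeps we take long steps, which then behave like gradient steps on $W$.

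> **Algorithm 2: Safeguarded step-size selection**
>
> Start from a state $\omega$ with $K=1$, and repeat the following *pass*.
>
> 1. Set $R=R(\omega)$. Stop if $R=0$.
> 2. If $R\le2^{-K}$, run a block from $\omega$. If it does not fail and ends at $\omega'$ with $R(\omega')\le R^{33/32}$, keep its steps and set $\omega=\omega'$. Otherwise discard it and increase $K$ by one.
> 3. Take a step of size $1$.

Within a block that starts at $(\bar z,\bar u)$, put $\sigma=R^{1/16}$ and $\tau=\sigma^6$. Call a state *admissible* if

$$\|z-\bar z\|+\tau\|u-\bar u\|\le\sigma^{-2}R. \tag{9}$$

For a state $\omega$, let $Q(\omega)=\|p_1\|/\tau+\|q_1-q_2\|$. These residuals come from two steps of size $\tau$ starting at $\omega$, which are then discarded.

**Trial $(a,b,j)$ from $\omega$.** Take a step of size $\tau$, and stop there if $j=0$. Otherwise continue with:

- a step of size $a\tau$;
- a primal sweep of length $2j$ with first step size $\tau/b$;
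- a dual sweep of length $2j$ with first step size $\tau\sqrt{\sigma+\|p\|/(\tau Q(\omega))}$, where $p$ is the last residual of the primal sweep.

Abandon the trial as soon as a quotient is undefined, a step size lies outside $[\sigma^7,\sigma^5]$, or a state is inadmissible.

**Restoration.** While $Q(\omega)>\sigma R$, perform a *round*: run all trials with $1\le a\le n$, $1\le b\le K$, and $0\le j\le n$, and follow a completed trial whose final state has the smallest $Q$. The block fails if a round has no completed trial, or if more than $K$ rounds are needed.

**Block.** Perform a restoration. Then, for $i=0,\dots,2n$, take a long step of size $\eta_i$, call its dual residual $d_i$, and perform another restoration. The block fails if a long step ends at an inadmissible state. Here $\eta_0=\dots=\eta_n=1$. The remaining $n$ sizes are the reciprocals of the eigenvalues of

$$B\in\operatorname*{arg\,min}_{K^{-1}I\preceq B=B^{\mathsf T}\preceq I}\ \sum_{i=0}^{n-1}\|d_{i+1}-(I-B)d_i\|^2. \tag{10}$$

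The steps that Algorithm 2 keeps form a single trajectory of (2). We number its iterates by $k$.

**Convergence of the rule.** We first show that trials tolerate noise. A *normalized trial* is a trial for system (6), with $\tau$ and $Q(\omega)$ replaced by $1$ and without the tests on step sizes and states.

Let $N(y,v)=\|p_1\|+\|q_1-q_2\|$, computed from two unit steps of the exact model. This is a norm on $Y\times Y'$. Indeed, $p_1$ detects the component in $U\cap V^\perp$, and $q_1-q_2$ detects the component in $U^\perp\cap V$. In each plane, $p_1=0$ and $q_1=q_2$ give $y_1=0$ and $v_1=c^2v_1$, so that component vanishes too.

**Lemma 4.2.** *Suppose the angles are distinct. There is $\alpha\in(0,1]$ such that the following holds for all small $\sigma>0$. Whenever $\frac12\le N(y,v)\le2$, there are $a\le n$ and $j\le m$ such that, for every offset $o\in W$ with $\|o\|\le\sigma^{-2}$ and all noise vectors of norm at most $\sigma^3$, the normalized trial $(a,b_0,j)$ from $(y,v)$*

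- *is well defined and has all its step sizes in $[\sigma,\sigma^{-1}]$;*
- *keeps $\|(y,v)\|\le\sigma^{-1}$ throughout;*
- *ends with $\|(y,v)\|\le\sigma^\alpha$.*

*Proof.* See Appendix A.4. ∎

In the next two lemmas, (A1)–(A3) hold, the angles are distinct, and the block starts sufficiently close to $\omega^\star$. We also assume $K_0\le K\le\log_2(1/R)$, where $K_0$ is a sufficiently large constant. The required closeness does not depend on $K$.

**Lemma 4.3.** *A restoration that starts at an admissible state with $\|\hat\omega\|\le\sigma^{-1/4}R$ does not fail. It changes $w$ by at most $C\sigma R$ and ends with*

$$\|y\|+\|\hat u-\Lambda\phi(\hat z)\|\le C\sigma R. \tag{11}$$

*Proof.* See Appendix A.5. ∎

**Lemma 4.4.** *The block does not fail, and it ends with $R(\omega')\le R^{33/32}$.*

*Proof.* See Appendix A.6. ∎

**Theorem 4.5.** *Let the standing assumptions hold, and let $D\succeq LI$ be positive definite and diagonal.*

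*(a) Algorithm 2 stops at a saddle point, or $(x_k,z_k,u_k)\to(x^\star,x^\star,u^\star)$ for some saddle point $(x^\star,u^\star)$.*

*(b) Let (A1) hold, and let $D$ lie outside a null set that depends only on $g$ and $h$. If the limit satisfies (A2) and (A3), there are $C$ and $\vartheta>1$ such that*

$$\|x_k-x^\star\|+\|z_k-x^\star\|+\|u_k-u^\star\|\le C\exp(-\vartheta^k).$$

*Producing the first $k$ iterates takes $O(k)$ gradient and proximal evaluations, including those in all discarded steps.*

*Proof.* (a) A unit step does not increase $R$, because $\mathcal T$ is nonexpansive. Hence the values of $R$ at the starts of successive kept blocks satisfy $R_1\le\frac12$ and $R_{i+1}\le R_i^{33/32}$. By (9), every state in the $i$th kept block lies within $\sigma^{-8}R_i=\sqrt{R_i}$ of its start. These distances are summable.

The values of $\zeta=z+u$ at the starts of passes therefore follow an averaged iteration with summable errors. Such an iteration converges to a fixed point (Combettes, 2004). Since $z=\operatorname{prox}_h(\zeta)$, all kept states converge to the corresponding saddle point. Finally,

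$$x_{k+1}-z_{k+1}=\gamma_k(u_{k+1}-u_k), \tag{12}$$

and $\gamma_k\le K\le\log_2(1/R_i)$ within the $i$th kept block. Thus $x_k\to x^\star$.

(b) Polyhedral $g$ and $h$ give rise to only finitely many pairs $(U,V)$. We exclude the null set of Theorem 4.1 for each pair.

By (a) and Lemma 4.4, every sufficiently late block with $K\ge K_0$ is kept. Each discarded block increases $K$, so only finitely many are discarded. Thus $K$ is eventually constant. Since $R\to0$, every late pass contains a kept block. Each such pass uses a bounded number of evaluations and replaces $R$ by at most $R^{33/32}$.

Lemma 3.1 applies to all steps of late passes, as verified at the start of Appendix A.5. Hence $\omega^\sharp$ is eventually constant. It tends to zero, so it is eventually zero. The states of a late pass therefore lie within $C\sqrt R$ of $\omega^\star$. Together with (12), this proves the rate. ∎

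For problems of linear programming type, uniqueness is the only regularity needed.

**Corollary 4.6.** *Let $f$ be affine, let $g,h$ be polyhedral, and suppose the saddle point is unique. For almost every $D$, Algorithm 2 stops at the saddle point or converges with the rate of Theorem 4.5(b), from every starting state.*

*Proof.* Condition (A3) is trivial. The objective is polyhedral and has a unique minimizer, so $0$ is interior to $\nabla f+\partial g(x^\star)+\partial h(x^\star)$. The relative interior of a sum of convex sets is the sum of their relative interiors. Hence some multiplier satisfies (A2), and by uniqueness it is $u^\star$. ∎

## 5 Limits of metric selection

In the following examples, $f=0$ and the origin is the only saddle point. In (a)–(c), $g$ and $h$ are the indicator functions of subspaces $U$ and $V$, so Corollary 4.6 applies. The bounds in (a), (b), and (d) hold even for metrics chosen with full knowledge of the problem and the iterates.

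**Proposition 5.1.**

*(a) Multiples of the identity do not suffice. Let $U=\{(\xi\cos\theta,\xi\sin\theta):\xi\in\mathbb R^2\}$ and $V=\mathbb R^2\times\{0\}\subset\mathbb R^4$, with $0<\theta<\pi/2$. For almost every initial state, there is $\delta>0$ such that $\|\omega_k\|\ge\delta\cos^k\theta$ for all metrics $M_k=I/\gamma_k$.*

*(b) Bounded changes do not suffice. Let $U=\mathbb R(1,1)$ and $V=\mathbb R(1,2)$. Suppose the $M_k$ are diagonal and $\Delta^{-1}M_k\preceq M_{k+1}\preceq\Delta M_k$. If $\omega_0\ne0$, then $\|\omega_k\|\ge\delta(\sqrt{8/9}/\Delta)^k$ for some $\delta>0$.*

*(c) Feedback is necessary. For the problem in (b) and any fixed sequence of diagonal metrics, the initial states with $\|\omega_k\|^{1/k}\to0$ lie on one line.*

*(d) Polyhedrality cannot simply be dropped. If $g=h=\frac12\|\cdot\|^2$, then $\|z_{k+1}\|\ge\frac12\|z_k\|$ for every positive definite $M_k$, diagonal or not.*

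*Proof.* (a) Now (7) holds with $y,v\in\mathbb R^2$, and its matrix has determinant $\cos^2\theta$. Hence

$$\|y_k\|\,\|v_k\|\ge|\det[y_k\ v_k]|=\cos^{2k}\theta\,|\det[y_0\ v_0]|.$$

(b) In the metric $M=\operatorname{diag}(m_1,m_2)$, the angle satisfies

$$\cos^2\theta=\frac{(m_1+2m_2)^2}{(m_1+m_2)(m_1+4m_2)}\ge\frac89,$$

where the inequality reduces to $(m_1-2m_2)^2\ge0$. By (7), a step multiplies $\|z\|_M^2+\|u\|_{M^{-1}}^2$ by $\cos^2\theta$. Each change of metric divides this quantity by at most $\Delta$. Converting to the squared Euclidean norm costs at most a further factor $C\Delta^k$.

(c) The first $k$ steps act linearly on the plane $V\times V^\perp$, with determinant at least $(8/9)^k$. Two independent initial states cannot both converge superlinearly.

(d) Here $u_k=z_k$, and (2) gives $z_{k+1}=(M_k+I)^{-2}(M_k^2+I)z_k$. This matrix is symmetric with eigenvalues at least $\frac12$. ∎

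Part (b) applies to the algorithm of Suh and Isaac with any diagonal selection rule, because it never backtracks when $f=0$. Its bound on consecutive metrics must therefore be given up to obtain superlinear convergence with diagonal metrics on this class.

## 6 Conclusion

With two polyhedral terms, the metric alone can make three operator splitting superlinear, and only a scalar factor needs to vary. Ratios of step sizes supply the momentum of a Krylov method. A generic diagonal scaling removes the repeated angles that would otherwise obstruct it.

The results are asymptotic and assume exact arithmetic. Algorithm 1 costs only a few inner products per step, but the search in Algorithm 2 was designed for the proof. Its order $\vartheta$ depends on the problem and may be very close to one, and we make no claim about its practical speed. We leave open the removal of strict complementarity, and the case in which exactly one of $g$ and $h$ is polyhedral.

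## References

- Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation. arXiv:2612.18827, 2026.
- J. Barzilai and J. M. Borwein. Two-point step size gradient methods. *IMA J. Numer. Anal.* 8, 1988.
- H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang. The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle. *J. Approx. Theory* 185, 2014.
- J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40, 2011.
- P. L. Combettes. Solving monotone inclusions via compositions of nonexpansive averaged operators. *Optimization* 53, 2004.
- D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.* 25, 2017.
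- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.* 55, 1992.
- R. Fletcher. A limited memory steepest descent method. *Math. Program.* 135, 2012.
- P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144, 1969.
- B. He, H. Yang, and S. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. *J. Optim. Theory Appl.* 106, 2000.
- P. Jiang and T. Lu. Mesh-uniform linear convergence of a secant-based ADMM for convex splitting schemes of gradient flows. arXiv:2611.38635, 2026.
- J. Liang, J. Fadili, and G. Peyré. Local convergence properties of Douglas–Rachford and alternating direction method of multipliers. *J. Optim. Theory Appl.* 172, 2017.
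- D. A. Lorenz and Q. Tran-Dinh. Non-stationary Douglas–Rachford and alternating direction method of multipliers: adaptive step-sizes and convergence. *Comput. Optim. Appl.* 74, 2019.
- D. W. Peaceman and H. H. Rachford. The numerical solution of parabolic and elliptic differential equations. *J. SIAM* 3, 1955.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* 14, 1976.
- P. Sonneveld. CGS, a fast Lanczos-type solver for nonsymmetric linear systems. *SIAM J. Sci. Stat. Comput.* 10, 1989.
- T. J. Stieltjes. Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse* 8, 1894.
- H. Suh and T. Isaac. Variable metric three operator splitting. arXiv preprint, October 2026.
- A. Themelis and P. Patrinos. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. *IEEE Trans. Automat. Control* 64, 2019.
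- P. C. N. Verheijen, D. Goswami, and M. Lazar. SuperADMM: solving quadratic programs faster with dynamic weighting ADMM. Preprint, 2025.
- Z. Xu, M. A. T. Figueiredo, and T. Goldstein. Adaptive ADMM with spectral penalty parameter selection. *AISTATS*, 2017.
- A. Zaupa and M. Johansson. An adaptive multi-parameter ADMM algorithm for embedded MPC. arXiv:2609.12992, 2026.
- R. Y. Zhang and J. K. White. GMRES-accelerated ADMM for quadratic objectives. *SIAM J. Optim.* 28, 2018.
- W. Zhang, W. Gao, and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

## A Proofs

### A.1 Proof of Lemma 3.1 (local form of the iteration)

Near $x^\star$, the polyhedral function $h$ equals $h(x^\star)$ plus the support function of $\partial h(x^\star)$ evaluated at $z-x^\star$. Thus $u\in\partial h(z)$ means that $u\in\partial h(x^\star)$ and that $z-x^\star$ is normal to $\partial h(x^\star)$ at $u$. By (A2), this set agrees with its affine hull near $u^\star$. The graph of $\partial h$ therefore agrees with $(x^\star+V)\times(u^\star+V^\perp)$ near $\omega^\star$. In the same way, the graph of $\partial g$ agrees locally with $(x^\star+U)\times(-u^\star-\nabla f(x^\star)+U^\perp)$.

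Write $\omega^\sharp=(z^\sharp,u^\sharp)$. By (A3), $\phi(z^\sharp+\hat z)=\phi(\hat z)$, and this vector is orthogonal to $W_0$. Define $x^+=x^\star+z^\sharp+\hat x$ by (5). Then

$$\frac{z-x^+}{\gamma}-u-\nabla f(z)=-u^\star-\nabla f(x^\star)-u^\sharp+P_{U^\perp}\big(\hat z/\gamma-\hat u-\phi(\hat z)\big).$$

For small $\epsilon_0$, condition (4) places this vector in $\partial g(x^+)$. It also places the pair $(z^+,u^+)$ defined by (5) in the graph of $\partial h$. These are the optimality conditions of the two proximal steps. Since $\hat x\perp W_0$ and $\hat x\perp Z$, the component $\omega^\sharp$ is unchanged.

With $F=\nabla^2f(x^\star)$, we have

$$R(\omega)=\|P_U(\hat z-\hat u-F\hat z)-\hat z\|+O(\|\hat z\|^2).$$

It remains to show that the linear map inside the norm is injective. If it vanishes, then $\hat z\in W\ominus W_0$ and $P_U(\hat u+F\hat z)=0$. The inner product with $\hat z$ gives $\langle\hat z,F\hat z\rangle=0$, so $\hat z=0$. Then $\hat u\in Z$, so $\hat u=0$. ∎

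### A.2 Proof of Theorem 3.3 (positivity and termination)

(a) Put $\bar r=r_0-r_1$ and

$$\Phi_k(\lambda)=\sum_{i=1}^j\frac{\bar r^i\,r_k^i}{1-\lambda t_i},\qquad\psi_k=\frac{\Phi_k}{\Phi_{k-1}}.$$

Formula (3) says that $r_k+\beta_k(r_k-r_{k-1})$ is orthogonal to $\bar r$. Since $\lambda t/(1-\lambda t)=1/(1-\lambda t)-1$, recurrence (8) gives

$$\lambda\Phi_{k+1}=(1+\beta_k)\Phi_k-\beta_k\Phi_{k-1}. \tag{13}$$

Consider rational functions of the form

$$\psi(\lambda)=\kappa_0+\sum_{i=1}^d\frac{\kappa_i}{\lambda_i-\lambda},\qquad\kappa_1,\dots,\kappa_d>0,\quad1<\lambda_1<\dots<\lambda_d,\quad\psi(1)<1.$$

Let $\mathcal S_{2d}$ consist of those with $\kappa_0=0$, and $\mathcal S_{2d+1}$ of those with $\kappa_0>0$. In particular, $\mathcal S_0=\{0\}$. We prove by induction that $\Phi_{k-1}(0)>0$ and $\psi_k\in\mathcal S_{2j-k}$ for $1\le k\le2j$.

*Base case.* The weights $\mu_i=\bar r^ir_0^i=(1-\rho_i)(r_0^i)^2$ are positive, so $\Phi_0(0)>0$. The function $\Phi_0$ has positive derivative away from its poles. It has one zero in each interval $(1/t_{l+1},1/t_l)$ and, by a degree count, no others. At that zero,

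$$\Phi_1=\Phi_1-\rho_l\Phi_0=\sum_i\frac{\mu_i(\rho_i-\rho_l)}{1-\lambda t_i}<0,$$

because numerator and denominator have opposite signs for each $i\ne l$. Thus $\psi_1$ has exactly $j-1$ poles. They are simple, exceed $1$, and have negative residues. Both $\psi_1(1)$ and $\psi_1(\infty)$ are weighted averages of the $\rho_i$, so they lie in $(0,1)$. Hence $\psi_1\in\mathcal S_{2j-1}$.

*Inductive step.* Let $k<2j$. The function $\psi_k$ is positive and nondecreasing on $(-\infty,1]$, so $0<\psi_k(0)\le\psi_k(1)<1$. Therefore $\Phi_{k-1}(0)>\Phi_k(0)>0$. These inequalities say that the numerator and denominator of $\beta_k$ are positive. By (13),

$$\psi_{k+1}(\lambda)=\frac{\beta_k}{\lambda}\Big(\frac1{\psi_k(0)}-\frac1{\psi_k(\lambda)}\Big),\qquad\psi_{k+1}(1)=1+\beta_k-\frac{\beta_k}{\psi_k(1)}<1.$$

The poles of $\psi_{k+1}$ are the zeros of $\psi_k$. There are two cases.

- If $\kappa_0>0$, then $\psi_k$ has exactly $d$ zeros, one following each pole. In this case $\psi_{k+1}(\infty)=0$.
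- If $\kappa_0=0$, then $\psi_k$ has exactly $d-1$ zeros, between consecutive poles. In this case $\psi_{k+1}(\infty)=\beta_k/\sum_i\kappa_i>0$.

All these zeros exceed $1$, and $\psi_k'>0$ at each of them. The residues of $\psi_{k+1}$ are therefore negative, and $\psi_{k+1}\in\mathcal S_{2j-k-1}$.

We conclude that $\Phi_{2j}=0$. The $t_i$ are distinct and $\bar r^i\ne0$, so $r_{2j}=0$.

(b) Apply (a), with $\rho_i=t_i$, in the orthonormal basis formed by the normalized nonzero eigencomponents of $r_0$. Induction in (8) gives

$$r_{2l}=T^l\pi_l(T)r_0,\qquad r_{2l+1}=T^{l+1}\tilde\pi_l(T)r_0,$$

where both polynomials have degree at most $l$ and value $1$ at $1$.

Next, $\langle\bar r,T^{-i}r_k\rangle=0$ for $1\le i\le\lfloor k/2\rfloor$. For $i=1$ this is (3). For larger $i$, it follows from (8) and the statements for $r_{k-1}$ and $r_{k-2}$. Take $k=2l$ and use $\bar r=(I-T)r_0$. Then $\pi_l(T)r_0$ is orthogonal to $(I-T)T^ir_0$ for $0\le i<l$, which is the asserted minimality.

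The spectrum of $I-T$ lies in $[s^2,1]$, where $s=\sin\theta_F$. The Chebyshev bound gives $\|\pi_l(T)r_0\|\le2\big(\frac{1-s}{1+s}\big)^l\|r_0\|$. Multiply by $\|T\|^l=(1-s^2)^l$. ∎

### A.3 Proof of Theorem 4.1 (distinct angles)

A repeated angle provides $c\in(0,1)$ and linear maps $\mathsf a:\mathbb R^2\to U$ and $\mathsf b:\mathbb R^2\to V$ such that, for every $\xi\in\mathbb R^2$, the vectors $a=\mathsf a\xi$ and $b=\mathsf b\xi$ satisfy

$$\|a\|_D=\|b\|_D=\|\xi\|,\qquad D(b-ca)\in U^\perp,\qquad D(a-cb)\in V^\perp. \tag{14}$$

The orthogonal complements here are Euclidean. These conditions are semialgebraic. Suppose they can be met on a set of $D$ of positive measure. Then $c,\mathsf a,\mathsf b$ can be chosen as $C^1$ functions of $D$ on a ball.

By (14), $2\langle a,b\rangle_D-c(\|a\|_D^2+\|b\|_D^2)=0$. Differentiate with respect to the $i$th diagonal entry of $D$. The terms containing derivatives of $a$ and $b$ vanish by (14), leaving

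$$2(\partial_ic)\|\xi\|^2=2a_ib_i-c(a_i^2+b_i^2)=-c\,(b_i-\lambda a_i)(b_i-\lambda^{-1}a_i), \tag{15}$$

where $\lambda>1$ solves $\lambda+\lambda^{-1}=2/c$. The right side is a product of two linear forms in $\xi\in\mathbb R^2$, so it vanishes at some $\xi\ne0$. Hence $\partial_ic=0$ for every $i$. Thus $c$ and $\lambda$ are constant on the ball.

Fix a unit vector $\xi$. By (15), $b=\Gamma a$, where $\Gamma$ is one of the $2^n$ diagonal matrices with entries $\lambda^{\pm1}$. Let the columns of $\mathsf U$ be a basis of $U$. Since $a\in U\setminus\{0\}$, (14) implies

$$\det\big(\mathsf U^{\mathsf T}D(\Gamma-cI)\mathsf U\big)=0 .$$

The ball is therefore covered by the zero sets of $2^n$ polynomials in $D$. None of them vanishes identically. Indeed, $\lambda^{-1}<c<\lambda$, so $\Gamma-cI$ is invertible, and the real diagonal matrix $D=(\Gamma-cI)^{-1}$ gives the value $\det(\mathsf U^{\mathsf T}\mathsf U)>0$. This is a contradiction. ∎

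### A.4 Proof of Lemma 4.2 (trials with noise)

We first prove the statement with $\sigma^\alpha$ replaced by an arbitrary fixed $\delta>0$. If it fails, there are $\sigma_\ell\to0$ and initial points for which every pair $(a,j)$ fails for some permitted offset and noise. Pass to a subsequence along which the initial points converge. Choose $(a,j)$ for the limit point by Corollary 3.4, and choose offsets and noises for which this pair fails.

If $j=0$, the trial is a single unit step and its final point tends to zero, a contradiction. Let $j\ge1$.

Up to the end of the primal sweep, the step sizes and the points $(y,v)$ do not depend on the offset. They are rational functions of the initial point and the noise, with nonzero denominators at the limit. They therefore converge to those of the exact model. At the end of this sweep, $p\to0$ and $v\to v_\infty$, where $v_\infty$ is supported on exactly the $j$ active planes. The vector $P_Yq$ also converges to its counterpart in the exact model.

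The next step size $\gamma'=\sqrt{\sigma_\ell+\|p\|}$ tends to zero. The map $P_{V^\perp}$ is injective on $U'$, so (6) gives $\|y\|\le C\|p\|$, even with noise. Hence $y/\gamma'\to0$. Divide $y$ and all remaining step sizes by $\gamma'$. The dual sweep then has first step size $1$, and its starting point tends to $(0,v_\infty)$.

The offset cancels in $q_0-q_1$ and in $q_{k-1}-q_k$. The $W$-components therefore contribute $O(\sigma_\ell^{-2}\sigma_\ell^3)$ to each numerator in (3), and $O(\sigma_\ell^6)$ to each denominator. Thus the rescaled dual sweep also converges to its exact counterpart. At its end, $v\to0$ and $y/\gamma'$ is bounded, so $(y,v)\to0$.

All points of the trial remain bounded. Each step size either has a positive limit, or is $\gamma'$ times a number with a positive limit. Since $\sqrt{\sigma_\ell}\le\gamma'\to0$, all step sizes eventually lie in $[\sigma_\ell,\sigma_\ell^{-1}]$. The pair $(a,j)$ thus succeeds for large $\ell$, a contradiction.

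Now let $G(\sigma)$ be the infimum of those $\delta\in(0,1]$ for which the statement holds at $\sigma$, with $G(\sigma)=1$ if there are none. There are finitely many trials, each given by finitely many algebraic operations. Hence $G$ is semialgebraic. We have shown that $G(\sigma)\to0$, so $G(\sigma)<\sigma^\alpha$ for some $\alpha\in(0,1]$ and all small $\sigma$. ∎

### A.5 Proof of Lemma 4.3 (restoration)

*Validity of the local formulas.* The block starts with $\|\hat\omega\|\le CR$, so admissible states satisfy

$$\|\hat z\|+\tau\|\hat u\|\le C\sigma^{-2}R. \tag{16}$$

All step sizes used lie in $[\sigma^7,K]$, and $K\le\log_2(1/R)$. Hence $(\gamma+\gamma^{-1})\|\hat\omega\|\le C\sigma^{-15}R=C\sigma$. Lemma 3.1 therefore applies to every step taken from an admissible state. A step of size $\tau$ preserves (16) up to a constant, so the lemma also applies to both steps that define $Q$. This paragraph does not use $K\ge K_0$.

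*The meaning of $Q$.* Put $J=N(y/\tau,\ \hat u-\Lambda\phi(\hat z))$. Apply (6) to the two steps that define $Q$, with $\bar\phi=\phi(\hat z)$. The first has no noise. The second has noise of norm at most $\tau\|q_1\|\le C\tau(J+\|\hat z\|)$. At admissible states, therefore,

$$|Q-J|\le C\tau J+C\sigma^4R. \tag{17}$$

*One round.* Let $E=\sigma^{-1/4}R$. At the start of the restoration, $\|w\|\le E$, and (17) gives $\tau Q\le C_1E$ for a constant $C_1$. Consider any round that starts at an admissible state with

$$\|w\|\le2E,\qquad\tau Q\le C_1E,\qquad Q>\sigma R. \tag{18}$$

By (17), $\frac12\le J/Q\le2$. Thus $\|\hat z\|\le2E+C\tau Q\le CE$. Fix $\bar\phi=\phi(\hat z)$ at this state, so that

$$\|\bar\phi\|\le CE\le C\sigma^{-5/4}Q .$$

In (6), divide $y$ and $p$ by $\tau Q$, divide $v,q,o,\nu$ by $Q$, and divide $\gamma$ by $\tau$. Trials become normalized trials, with offset of norm at most $\sigma^{-2}$. Take the pair $(a,j)$ supplied by Lemma 4.2.

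We claim that trial $(a,b_0,j)$ is completed, and that $\|\phi(\hat z)-\bar\phi\|\le\sigma^3Q$ at all its states. The first step has no noise. Suppose the noise bound holds for the first $k$ steps. Those steps, and the size of the next one, do not depend on later noise. Lemma 4.2 therefore applies to them. Their sizes lie in $[\sigma^7,\sigma^5]$, and

$$\|y_k\|\le\sigma^5Q,\qquad\|v_k\|\le Q/\sigma,\qquad\|w_k-w_0\|\le k\sigma^5(\|\bar\phi\|+\sigma^3Q).$$

Since $k\le4n+2$, we obtain $\|\hat z_k-\hat z_0\|\le C\sigma^{15/4}Q\le\sigma^3Q$. This is the noise bound at the new state, because $\phi$ is $1$-Lipschitz. Using $\tau Q\le C_1E$, the same estimates give

$$\|\hat z_k\|+\tau\|\hat u_k\|\le CE/\sigma=C\sigma^{-5/4}R .$$

The new state is therefore admissible for small $R$, and the claim follows by induction.

At the end of this trial, $J\le C(\sigma^\alpha+\sigma^3)Q$. By (17) and $Q>\sigma R$, the final value of $Q$ is at most $\sigma^{\alpha/2}$ times the initial one. If $K\ge b_0$, this trial is among those run, and the selected trial does at least as well.

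*All rounds.* By (16), each step of any completed trial changes $w$ by at most $\sigma^5\cdot C\sigma^{-2}R$. The first two conditions in (18) therefore persist for any bounded number of rounds. Initially $Q\le C_1\sigma^{-25/4}R$. Hence $Q\le\sigma R$ after at most $\lceil16/\alpha\rceil$ rounds, and $w$ has changed by at most $C\sigma^3R$. Now (17) gives $J\le C\sigma R$, which implies (11). It suffices to take $K_0\ge\max\{b_0,\lceil16/\alpha\rceil\}$. ∎

### A.6 Proof of Lemma 4.4 (contraction of a block)

Let $W_1=W\ominus W_0$ and

$$A=P_{W_1}\nabla^2f(x^\star)P_{W_1}+P_{W_1^\perp}.$$

Then $0\prec A\preceq I$. Increase $K_0$ so that $A\succeq K_0^{-1}I$. We write $\tilde O$ for bounds that hold up to a constant times a fixed power of $K$. Since $K\le\log_2(1/R)$, each such factor is at most $\sigma^{-1/4}$ for small $R$.

Consider a restored state with $w=\tilde O(R)$. By (11) and (A3), $P_W\phi(\hat z)=Aw+O(\sigma R)$. Apply (6) with $\bar\phi=\phi(\hat z)$ to a long step of size $\eta\in[1,K]$. This gives

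$$w^+=(I-\eta A)w+\tilde O(\sigma R),\qquad q^+=Aw+O(\sigma R),\qquad\hat\omega^+=\tilde O(R).$$

The new state is admissible and satisfies the hypothesis of Lemma 4.3, as does the first state of the block. By induction, the block does not fail.

Let $w_i$ be the value of $w$ just before long step $i$, and let $w_{2n+1}$ be its final value. Then

$$w_{i+1}=(I-\eta_iA)w_i+\tilde O(\sigma R),\qquad d_i=Aw_i+O(\sigma R). \tag{19}$$

For $i<n$, this gives $d_{i+1}=(I-A)d_i+\tilde O(\sigma R)$. The matrix $A$ is feasible in (10), so the same relation holds with $B$ in place of $A$. Both $I-A$ and $I-B$ have norm at most one. Therefore

$$(I-A)^id_0=(I-B)^id_0+\tilde O(\sigma R),\qquad0\le i\le n .$$

Let $\chi(\lambda)=\prod_{i=n+1}^{2n}(1-\eta_i\lambda)$. This polynomial has degree $n$, and its coefficients in powers of $1-\lambda$ are $\tilde O(1)$. It annihilates $B$. Hence $\chi(A)d_0=\tilde O(\sigma R)$. Since $A$ is invertible, (19) yields $\chi(A)w_0=\tilde O(\sigma R)$, and then

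$$w_{2n+1}=(I-A)^{n+1}\chi(A)w_0+\tilde O(\sigma R)=\tilde O(\sigma R).$$

Together with (11), this shows that the final state has $\hat\omega=\tilde O(\sigma R)$. By Lemma 3.1,

$$R(\omega')=\tilde O(\sigma R)\le\sigma^{1/2}R=R^{33/32}$$

for small $R$. ∎
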